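# Ancestors Do Not Suffice: Deterministic Equilibria in Graphical Multi-Agent MDPs with a Single Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graphical multi-agent MDP with an acyclic dependency graph, self-interested agents have a deterministic stationary equilibrium in which each agent observes only itself and its ancestors. Dolgov and Durfee state the same bound for cyclic graphs, provided that a deterministic stationary equilibrium exists. We show that a single cycle destroys this bound. For every rational discount factor, we construct one fixed pair of interacting agents and a constant $\varepsilon>0$. Beside the pair we place isolated agents, each an uncontrolled Markov chain of polynomial size. These agents influence nobody, yet they can create a deterministic equilibrium, and the pair can be forced to observe all of them in every deterministic $\varepsilon$-equilibrium. Deciding whether a deterministic stationary equilibrium exists is NEXP-complete for such problems, which is as hard as for arbitrary graphs. The results concern equilibria that hold in every state, and they do not extend to randomized policies.

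## 1. Introduction

The joint state space of a multi-agent Markov decision process is exponential in the number of agents. When each agent is directly affected by only a few others, a dependency graph gives a short description of the problem. One would like the graph to give a short description of the solution as well.

Dolgov and Durfee [9] study this question for deterministic stationary policies. They find that a member of a team may need the state of every agent in its connected component, whereas a self-interested agent needs only its own state and those of its ancestors. For cyclic graphs they note that a deterministic stationary equilibrium may fail to exist. They then assume that one does, and assert that the ancestor bound still applies (Proposition 3 and Section 5.2 of [9]). This would make every problem with few ancestors per agent a small one.

We show that the bound cannot be carried beyond acyclic graphs. A short example (Proposition 1) shows that, in any graph, an agent on a cycle of transition dependencies can be forced to observe all agents. That example relies on exact indifference and has a simple solution. Our main results have neither feature.

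They use the smallest cyclic structure: two agents that affect each other, and isolated *bystanders* that have no decisions to make. The pair depends only on the discount factor. Each bystander has polynomially many states and transition probabilities in $\{0,\frac12,1\}$. For a constant $\varepsilon>0$ and problems with $n$ agents, we prove the following.

- There are problems that have a deterministic stationary equilibrium, but in which every deterministic $\varepsilon$-equilibrium makes both members of the pair observe every bystander. Unlimited memory does not help (Proposition 4).
- Deterministic stationary $\varepsilon$-equilibria can be forced to compute any given Boolean circuit. They can therefore require decision trees or ordered decision diagrams of size $2^{\Omega(n)}$ (Proposition 5).
- Existence of a deterministic stationary equilibrium is NEXP-complete. It stays hard under the promise that either an exact one exists or no $\varepsilon$-approximate one does (Proposition 6).

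Payoff-irrelevant signals, or *sunspots*, are familiar in economics [6] and in existence theorems for stochastic games [12]. The closest earlier work is by Zinkevich, Greenwald, and Littman [16], whose games have periodic equilibria but no deterministic stationary ones. A clock can thus matter in such a game, and our first example is a variant of theirs. To our knowledge, no earlier result gives a growing lower bound on how much irrelevant state must be observed, or on the difficulty of using it.

Earlier hardness results have other sources. The policy-size bounds for factored MDPs [2, 11] concern variables that affect payoffs. The PPAD-hardness of randomized stationary equilibria [8] encodes the instance in the game itself. The NEXP-hardness of decentralized control [4] relies on partial observability. Here everything is observable, and the part of the problem that carries payoffs never changes.

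We borrow three ideas. Products of small structures can encode NEXP-hard homomorphism problems [7, 15]. Quantifiers with restricted dependencies capture NEXP [13]. Equilibria can be built from promised continuation values [1]. The main difficulty is that the pair's payoffs have no access to the bystanders, so the instance must be communicated through the times at which they behave randomly.

## 2. Preliminaries

We first recall the model of [9] and then state the claim under study.

### 2.1. Graphical Multi-Agent MDPs

Each agent $m$ has a finite state space $\mathcal S_m$ and a finite action space $\mathcal A_m$. The distribution of its next state depends on its own state and action and on the states of its parents in a directed *dependency graph*. Given the current states and actions, agents move independently. The reward $R_m$ is a function of the states of $m$ and its parents. All of these functions are given as tables of rational numbers. The *ancestors* of $m$ are the agents from which $m$ is reachable.

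Throughout, $\gamma\in(0,1)$ is a fixed rational number. The payoff of an agent is the expected $\gamma$-discounted sum of its own rewards.

### 2.2. Equilibria and Policy Domains

Unless stated otherwise, a policy $\pi_m$ is deterministic and stationary, so it maps joint states to $\mathcal A_m$.

**Definition 1** *A profile of policies is an* $\varepsilon$-equilibrium *if, from every joint state, no agent can gain more than $\varepsilon$ by changing its own policy. An* equilibrium *is a $0$-equilibrium. A policy* depends on *agent $i$ if it takes different actions in two joint states that differ only in the state of $i$.*

A profile is an equilibrium exactly when no one-step deviation is profitable [14]. We read the claim of [9] as follows.

> **Ancestor bound.** If a problem has an equilibrium, then it has one in which each policy depends only on its owner and its owner's ancestors.

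The argument in [9] shows that if the ancestors of $m$ use such policies, then $m$ has a best response of the same kind. This step is correct, and on acyclic graphs it proves the bound by induction from the roots. On a cycle, the induction has nowhere to start. (The nondegeneracy conditions in Assumption 1 of [9] serve to show that policy domains are large, and we do not impose them.)

## 3. Cycles in Arbitrary Graphs

We begin by showing that, for an agent on a cycle, the graph alone gives no bound on the policy domain.

**Proposition 1** *Let $G$ be a directed graph on $n$ agents, and let $m$ lie on a cycle of transition edges of length at least two. There is a problem on $G$, with at most six states per agent, that has an equilibrium and in which every equilibrium policy of $m$ depends on all $n$ agents.*

**Proof:** Write $A$ for $m$ and $B$ for its successor on the cycle. Call any other agents on the cycle *relays*. The state of every agent includes a fair coin that is tossed at every step. Agents on the cycle also have a three-valued mode. Only $A$ and $B$ have a choice, which is to *stop* or *pass*.

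The mode of $A$ alternates between $0$ and $1$, except that stopping in mode $0$ leads to an absorbing mode *stopped*. The modes of $B$ are *open*, $a$, and $b$, and the last two are absorbing. From *open*, it moves to $a$ if $A$ is in mode *stopped*, and to $b$ if $A$ is in mode $1$ and $B$ stops. Otherwise it stays *open*. Each relay copies its predecessor's mode.

The reward of $B$ depends on its own mode, and that of $A$ on the mode of its predecessor. Both are zero for *open*. The relays merely delay the rewards of $A$. This scales its payoff by a positive constant and adds a term that no action affects, so we compute as if there were no delay. Any unused edge of $G$ can be made a real dependency by adding the parent's coin to the child's reward, which changes no incentives.

Put
$$\theta=2^{-n},\qquad U=\gamma+\frac{1-\gamma^2}{\gamma\theta},\qquad g(p)=\gamma pU+\gamma^2(1-p).$$
Then $g$ is strictly increasing and $g(\theta)=1$. Choose the rewards for modes $a$ and $b$ so that the first stop, valued at the moment it is made, gives $(A,B)$ the payoffs $(-1,U)$ if $A$ makes it and $(-U,1)$ if $B$ does.

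Fix an equilibrium, and consider the states where $A$ has not stopped and $B$ and the relays are open. Let $p$ be the fraction of coin vectors on which $A$ stops in mode $0$. Let $q$ be the fraction on which $B$ stops when $A$ is in mode $1$. The value $Z$ of passing for $B$ and the cost $Z'$ of passing for $A$ do not depend on the current coins. They satisfy
$$Z=\gamma pU+\gamma^2(1-p)\max(1,Z),\qquad Z'=\gamma qU+\gamma^2(1-q)\min(1,Z').$$
If $Z\le1$, then $Z=g(p)$. Otherwise $(Z-1)(1-\gamma^2(1-p))=g(p)-1$. Hence $Z-1$ has the sign of $p-\theta$, and likewise $Z'-1$ has the sign of $q-\theta$.

Thus $p<\theta$ forces $q=1$, which forces $p=1$. Similarly, $p>\theta$ forces $q=0$, which forces $p=0$. Both are contradictions, so $p=\theta$. Agent $A$ therefore stops on exactly one coin vector, and its policy depends on every coin.

Conversely, let both agents stop exactly when all coins show $1$. Then $Z=Z'=1$, so each agent is indifferent whenever its action affects the outcome. This profile is an equilibrium. ■

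This example might suggest that the ancestor bound fails only on a knife edge, and that the extra observations are easy to use. The rest of the paper rules out both possibilities.

## 4. A Fixed Pair of Agents

From now on, a problem consists of two agents $A$ and $B$ that affect each other, together with isolated bystanders. Each bystander has one action and zero reward. Let $\Omega$ be the joint state space of the bystanders. We call two consecutive steps a *round*, and write $K$ for the transition matrix of one round on $\Omega$.

### 4.1. Equilibria as Labelings

We first show that the pair can enforce local constraints on a process that has no effect on it.

**Definition 2** *A* rule *consists of labels $\Lambda=\{1,\dots,L\}$ and a set $\mathcal R$ of at least three* entries *$(\ell;\{\ell_0,\ell_1\})$, where $\{\ell_0,\ell_1\}$ is an unordered pair of possibly equal labels. A labeling $f:\Omega\to\Lambda$* obeys *the rule at $\omega$ if, for some entry $(f(\omega);\{\ell_0,\ell_1\})$, the label one round after $\omega$ is distributed as a fair choice between $\ell_0$ and $\ell_1$. A state $\omega$ is* binary *if $K(\omega,\cdot)$ is a fair choice between two possibly equal states.*

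Given a rule, we define the pair as follows. Identify $\mathcal R$ with $\mathbb Z_N$, where $N=|\mathcal R|$. Each agent has action space $\mathcal R$ and state space $\mathcal R\cup\{\circ,\dagger\}$. The transitions are deterministic:

- from $(\circ,\circ)$, each agent moves to the state named by its action;
- from $(r,r)$ with $r\in\mathcal R$, both move to $\circ$;
- from any other pair of states, both move to $\dagger$.

Actions thus matter only at $(\circ,\circ)$, and a disagreement ends the game.

For $r=(\ell;\{\ell_0,\ell_1\})$, put $v(r)=2^\ell$ and $\mu(r)=(2^{\ell_0}+2^{\ell_1})/2$. Let
$$\delta=\gamma^2/5,\qquad \varepsilon=\gamma\delta .$$
Writing $[\cdot]$ for an indicator, the rewards for $r\ne r'$ in $\mathcal R$ are
$$
\begin{aligned}
R_A(r,r)&=v(r)-\gamma^2\mu(r), & R_B(r,r)&=-R_A(r,r),\\
R_A(r,r')&=v(r')-\delta-[r\ne r'+1], & R_B(r,r')&=-v(r)-\delta-[r'\ne r+1].
\end{aligned}\tag{1}
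$$
The first argument is the state of $A$. All other rewards are zero.

**Proposition 2** *For any rule and any bystanders:*

*(a) If some labeling obeys the rule at every state, then there is an equilibrium in which every one-step deviation at $(\circ,\circ)$ loses at least $\varepsilon$.*

*(b) In every $\varepsilon$-equilibrium, both agents choose the same entry $r(\omega)$ in each state $(\circ,\circ,\omega)$. The first components $f(\omega)$ of these entries form a labeling that obeys the rule at every binary state.*

**Proof:** Write the payoff of agent $m$ from $(\circ,\circ,\omega)$ as $\gamma W_m(\omega)$. If the agents choose $r\ne r'$ there, then $W_m(\omega)=R_m(r,r')$. If both choose $r$, then
$$W_m(\omega)=R_m(r,r)+\gamma^2(KW_m)(\omega).\tag{2}$$

(a) Let both agents choose an entry $r(\omega)$ that witnesses that $f$ obeys the rule at $\omega$. Then $(K2^f)(\omega)=\mu(r(\omega))$. Hence $W_A=2^f$ and $W_B=-2^f$ are the unique solutions of (2). By (1), a deviation by $m$ lowers $W_m(\omega)$ by at least $\delta$.

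(b) Suppose the agents choose $r\ne r'$. Since $N\ge3$, we cannot have both $r=r'+1$ and $r'=r+1$. One agent therefore gains $\gamma>\varepsilon$ by switching to the other's action plus one. So the agents always agree, and consequently $W_B=-W_A$.

Fix $\omega$ and let $r=r(\omega)$. A deviation to $r+1$ gives $A$ the payoff $\gamma(v(r)-\delta)$. The same deviation by $B$ gives it $\gamma(-v(r)-\delta)$. Neither gains more than $\gamma\delta$, so
$$|W_A(\omega)-2^{f(\omega)}|\le2\delta .\tag{3}$$
By (1) and (2), this implies $|(KW_A)(\omega)-\mu(r)|\le2\delta/\gamma^2=2/5$. Applying (3) at the successors of $\omega$ gives
$$|(K2^f)(\omega)-\mu(r)|\le 2/5+2\delta<1 .$$
If $\omega$ is binary, both numbers on the left are integers, so they are equal. A sum of two powers of two determines the unordered pair of exponents. The labels of the two successors are therefore those listed in $r$. ■

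The construction does not depend on exact ties. Changing each reward of the pair by at most $\varepsilon(1-\gamma)/4$ changes each payoff by at most $\varepsilon/4$. The profile in (a) then remains an equilibrium, and (b) holds for $\varepsilon/2$-equilibria.

### 4.2. A Rule That Follows a Program

We now fix the one rule used in the rest of the paper. An entry with $\ell_0\ne\ell_1$ can be obeyed only when some bystander is about to behave randomly. A labeling can thus be required to certify coin tosses, and the gaps between tosses can spell out a program.

There are fifteen *instructions*:
$$\mathrm{IDLE},\quad \mathrm{FLIP}_j\ (0\le j\le3),\quad \mathrm{SIGN},\quad \mathrm{READ},\quad \mathrm{TEST}_{j,b}\ (1\le j\le3,\ b\in\{0,1\}),\quad \mathrm{END},\quad \mathrm{CHECK}.$$
Assign them the distinct lengths $60,64,\dots,116$. An instruction $c$ of length $|c|$ has offsets $0,\dots,|c|-1$. Offset $0$ is its *beat*. Offset $1$ of $\mathrm{FLIP}_j$ and of READ, and offset $3$ of SIGN, are *slots*. All other offsets are *quiet*.

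A label is a tuple $(c,h,y,s,e)$, where $h$ is an offset of the instruction $c$, $y\in\{0,1\}^3$, $s\in\{0,1,2\}$, and $e\in\{0,1\}$. We number the labels arbitrarily. The status $s$ tracks the evaluation of a formula in disjunctive normal form (DNF). It is $0$ if the current term has failed, $1$ if that term holds so far, and $2$ if nothing remains to be shown. The bit $e$ is unconstrained and allows two otherwise equal labels to differ.

Let $\ell=(c,h,y,s,e)$ and $z=[\ell_0\ne\ell_1]$. The entry $(\ell;\{\ell_0,\ell_1\})$ belongs to $\mathcal R$ exactly when the following hold for each $(c',h',y',s',e')\in\{\ell_0,\ell_1\}$.

**R1.** If $h+1<|c|$, then $(c',h')=(c,h+1)$. Otherwise $h'=0$. If $h=0$, then $z=1$.

**R2.** For $j=1,2,3$, we have $y'_j=y_j$ unless $(c,h)$ is the slot of $\mathrm{FLIP}_j$.

**R3.** At the beat of CHECK, $s=2$. In addition, $s'$ is at most the value in the first applicable row:

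| Case | Bound on $s'$ |
|---|---|
| quiet offset and $z=1$ | $2$ |
| beat of CHECK | $1$ |
| $s=2$ | $2$ |
| slot of READ | $\min(s,z)$ |
| beat of $\mathrm{TEST}_{j,b}$ | $\min(s,[y_j=b])$ |
| beat of END | $s+1$ |
| otherwise | $s$ |

We call the agents obtained from this rule *the fixed pair*. Their description depends only on $\gamma$. Rescaling their rewards into $[0,1]$ changes $\varepsilon$ by a constant factor, which we have not tried to optimize.

By R1, a constant labeling never obeys the rule. The fixed pair on its own therefore has no $\varepsilon$-equilibrium.

## 5. Independent Bystanders

We now use the bystanders to encode a formula with restricted dependencies.

**Definition 3** *A* specification *consists of Boolean variables $x_1,\dots,x_k$, a partition of their indices into possibly empty sets $X_0,X_1,X_2,X_3$, and a DNF formula $\varphi(x,y_1,y_2,y_3)$. A* solution *is a triple of functions $F_j:\{0,1\}^{X_j}\to\{0,1\}$, $j=1,2,3$, such that*
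$$\varphi\big(x,F_1(x_{X_1}),F_2(x_{X_2}),F_3(x_{X_3})\big)=1\quad\text{for all }x.$$

We assume that $\varphi$ has at least one term and that its terms are nonempty.

### 5.1. Construction

The *program* of a specification lists the following instructions, in order.

1. For $j=0,1,2,3$ in turn, one $\mathrm{FLIP}_j$ for each variable in $X_j$.
2. One SIGN for each variable.
3. For each term of $\varphi$, a READ for each $x$-literal and a $\mathrm{TEST}_{j,b}$ for each literal "$y_j=b$", followed by END.
4. One CHECK.

Lay the instructions end to end from time $0$. Each time is then a beat, a slot, or quiet. Beats are multiples of four, and slots are odd.

We insert IDLE instructions so that all positive differences between slot times are distinct. This can be done greedily. Once $u$ slots have been placed, the next must avoid at most $u^3$ times of the form $t_1+t_2-t_3$, where the $t_i$ are earlier slots. So at most $u^3$ insertions are needed before it.

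Finally, we append IDLE instructions until the total length $T$ exceeds $2t_{\max}+120$, where $t_{\max}$ is the last slot. Then $T$ is polynomial in the size of the specification and divisible by four. Reading the program cyclically, we have two properties.

**P1.** Distinct ordered pairs of distinct slots have distinct differences modulo $T$.

**P2.** There are more than $116$ consecutive times without a slot.

There are $k+1$ bystanders: a *conductor*, and one agent for each variable. Each has its own clock in $\mathbb Z_T$, which advances by one per round, and a display bit. Agent $i$ also stores the bit $x_i$. In a round where a bystander *tosses*, its next display bit is uniformly random. Otherwise that bit becomes $0$. According to their own clocks:

- The conductor tosses at every beat.
- Agent $i$ tosses at the slot of its FLIP, and the outcome also replaces $x_i$. The bit $x_i$ changes at no other time.
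- Agent $i$ tosses at the slot of its SIGN.
- Agent $i$ tosses at the slot of a READ for a literal of $x_i$ exactly when that literal is true.

To make one such move take two steps, give each bystander an alternating phase bit and let it move only when that bit is $1$. For every vector of phase bits, $K$ is then the process just described. We ignore these bits when constructing labelings, and set them to $0$ when analyzing equilibria. Each bystander has at most $8T$ states, and the construction takes polynomial time.

### 5.2. Solutions and Equilibria

Call a state of the bystanders *synchronized* if all clocks agree. Successors of synchronized states are synchronized. At most one bystander tosses in such a state, so it is binary. Call the label of a synchronized state *locked* if its pair $(c,h)$ is the instruction and offset of the program at the current time.

The rule does not mention the clocks, but it forces the labels to follow them.

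**Observation 1** *Consider an infinite path of synchronized states, with labels along it. Suppose each round satisfies R1–R3, with $z=1$ only if some bystander tosses. Then:*

*(i) All labels are locked from the first one with $h=0$ onward. That label occurs within $116$ rounds.*

*(ii) Between two consecutive locked CHECK beats, $x$ and $y$ are constant during part 3 of the program, and these values satisfy $\varphi$.*

**Proof:** (i) By R1, a label with $h=0$ occurs within $116$ rounds. Such labels then recur at even gaps of at most $116$, and each falls on a beat or a slot of the program. Their times have a common parity, so either all are beats or all are slots. The latter contradicts P2. No beat can be skipped, because two instructions last at least $120$ rounds. Finally, the length of a gap determines its instruction.

(ii) Part 3 contains no FLIP, so $x$ and $y$ are constant during it. Nobody tosses at a quiet time, so the first row of R3 never applies. Just after the first CHECK beat we have $s\le1$, and at the second we have $s=2$.

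The first increase to $2$ must occur at the END of some term, with $s=1$. The status cannot increase while the literals of that term are processed, so it equals $1$ throughout. Every TEST of the term therefore succeeds. Every READ has $z=1$, which requires a toss and hence a true literal. The term is satisfied. ■

We can now relate solutions to equilibria. Since an equilibrium must hold in every state, we must also label the states whose clocks disagree. This is the purpose of SIGN.

For a beat $t$, let $\omega(t,x)$ be the synchronized state with time $t$, stored bits $x$, and all display bits $0$. Let $t_V$ be the first beat of part 3, and let $t_C$ be the beat of CHECK.

**Proposition 3** *Consider the fixed pair together with the bystanders of a specification.*

*(a) If the specification has a solution, then the problem has an equilibrium.*

*(b) For every $\varepsilon$-equilibrium, with labeling $f$, there is a solution $(F_1,F_2,F_3)$ such that the bit $y_j$ of $f(\omega(t_V,x))$ equals $F_j(x_{X_j})$ for all $x$ and $j$.*

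**Proof:** (a) By Proposition 2(a), it suffices to give a labeling that obeys the rule everywhere. Take $(c,h)$ from the conductor's clock, and let $e$ be the parity of all display bits. The next value of $e$ is a fair bit if anyone tosses. If nobody tosses, the next state is determined. Since the conductor tosses at every beat, R1 will hold. It remains to define $y$ and $s$.

*Synchronized states.* Put $y_j=F_j(x_{X_j})$, which satisfies R2. Outside the interval $[t_V,t_C]$, put $s=1$. Inside it, start from $s=1$ at $t_V$ and follow the bounds of R3 with equality. This defines $s$ as a function of $(t,x)$, because $x$ is constant on the interval and $(t,x)$ determines whether anyone tosses. Some term of $\varphi$ is true, so $s=2$ at $t_C$. Thus R3 holds. As these states are binary, the rule is obeyed.

*Other states.* The differences between clocks never change. Choose a variable agent $i$ whose clock differs from the conductor's. Let $a\equiv1$ and $b\equiv3\pmod4$ be the slots of its FLIP and its SIGN. For some $d\not\equiv0\pmod T$, agent $i$ always tosses when the conductor's clock reads $a+d$ or $b+d$.

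At least one of these two times is quiet. If $d$ is odd, one of them is $2$ modulo $4$. If $d$ is even, both are odd, and by P1 they cannot both be slots. Fix such a quiet time $t^*$ for each vector of clock differences.

Put $y=(0,0,0)$. Put $s=2$ when the conductor's clock lies in the cyclic interval $(t^*,t_C]$, and $s=0$ otherwise. The only increase of $s$ occurs at $t^*$, where the first row of R3 permits it. We have $s=2$ at $t_C$ and $s=0$ one round later. The labels of the successors of a state differ only in $e$, which is either fixed or fair. So the rule is obeyed here too.

(b) By Proposition 2(b), $f$ obeys the rule at every synchronized state. Observation 1 therefore applies to every infinite path of such states.

Each $\omega(t,x)$ lies on a closed path of length $T$, on which every FLIP reproduces the old bit. (The display bits return to $0$ because the time before a beat is quiet.) Any path from $\omega(t,x)$ can be prefixed by this closed path, so all its labels are locked. Let $Y_j(x)$ be the bit $y_j$ of $f(\omega(t_V,x))$. Repeating the closed path and applying Observation 1(ii) gives
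$$\varphi(x,Y_1(x),Y_2(x),Y_3(x))=1 .$$

It remains to show that $Y_j$ depends only on $x_{X_j}$. Let $x$ and $x'$ differ only at an index $i\in X_{j'}$, where $j'\ne j$.

Suppose $j'>j$, and let $t$ be the beat of the FLIP for $i$. From $\omega(t,x)$ there are paths to both $\omega(t_V,x)$ and $\omega(t_V,x')$ that meet no $\mathrm{FLIP}_j$. By R2, $Y_j(x)=Y_j(x')$.

Suppose $j'<j$, and let $t$ be the first beat after the FLIP for $i$. From both $\omega(t_V,x)$ and $\omega(t_V,x')$ there is a path, through the end of the program, to the same state $\omega(t,x)$. Neither path meets a $\mathrm{FLIP}_j$. Again R2 gives $Y_j(x)=Y_j(x')$. ■

The last step shows the role of stationarity. Once a bystander overwrites its bit, the pair cannot remember the old value. This forgetting imposes the same restrictions that partial observability imposes in decentralized control.

## 6. Lower Bounds

We now draw the consequences for the domain, the size, and the computation of equilibrium policies. In all the hard problems below, no agent has more than one ancestor besides itself.

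### 6.1. Policy Domains

Our first bound holds even with memory. A *history-dependent* deterministic policy maps finite sequences of joint states to actions. A profile of such policies is an $\varepsilon$-equilibrium if, after every history, no agent can improve its continuation payoff by more than $\varepsilon$. Such a policy depends on agent $i$ if it acts differently on two histories that differ only in the states of $i$.

**Proposition 4** *For every $k\ge1$ there is a problem, consisting of the fixed pair and $k+1$ bystanders with $\mathrm{poly}(k)$ states each, that has a stationary equilibrium. In each of its deterministic $\varepsilon$-equilibria, stationary or history-dependent, the policies of both $A$ and $B$ depend on every bystander.*

**Proof:** Put all variables in $X_1$, and let
$$\varphi=(x_1\wedge\dots\wedge x_k\wedge y_1)\ \vee\ \bigvee_i(\neg x_i\wedge\neg y_1).$$
This formula says that $y_1$ is the conjunction of the $x_i$. It has a solution, so Proposition 3(a) gives an equilibrium.

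Now take a history-dependent $\varepsilon$-equilibrium, which includes the stationary case. Start the pair at $(\circ,\circ)$ and the bystanders in a synchronized state. The path of the bystanders determines the whole history. The proof of Proposition 2(b) applies unchanged with histories ending in $(\circ,\circ)$ in place of states. Hence the agents always agree, and the labels along every path satisfy the hypothesis of Observation 1.

For each bystander, we find two paths that differ only in its states and that receive different labels. For variable agent $i$, let every FLIP give $1$ on the first path. On the second, let the FLIPs of $i$ give $0$, and leave the other bystanders unchanged. By Observation 1(ii), the labels eventually differ in $y_1$. For the conductor, take two paths that differ only in its toss at a locked beat. By R1, their next labels differ.

Consider the first round in which the common action differs between the two paths. Until then, the states of the pair agree. The two histories thus differ only in the chosen bystander, and both agents act differently on them. ■

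Unlike the clock needed in the games of [16], these bystanders cannot be replaced by anything the pair could compute from its own past.

### 6.2. Policy Size

A policy with a large domain might still have a short description. The next result limits this possibility. We consider decision trees and ordered decision diagrams whose nodes branch on the state of one agent.

**Proposition 5** *Let $C$ be a Boolean circuit of fan-in two, with $k$ inputs and gates in total. There is a problem of size $\mathrm{poly}(k)$, consisting of the fixed pair and $k+1$ bystanders, that has an equilibrium and has the following property. In every stationary $\varepsilon$-equilibrium, the function computed by $C$ is obtained from the policy of either member of the pair by restricting the agents' states and reading one bit of the action.*

*In particular, there are such problems with $n$ agents in which these policies require decision trees of size $2^{\Omega(n)}$. The same holds for ordered decision diagrams, under every order.*

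**Proof:** Put the inputs in $X_1$ and one variable for each gate in $X_0$. Let $\varphi$ say that some gate variable disagrees with the value computed from its inputs, or that $y_1$ equals the output variable. This is a DNF formula of size $O(k)$. Its solutions are exactly the triples in which $F_1$ is the function computed by $C$. Proposition 3 gives the first assertion, by restricting to the states $(\circ,\circ,\omega(t_V,x))$ with all gate variables zero.

Restricting states and relabeling outputs do not enlarge a tree or an ordered diagram. The parity of $u$ bits has circuits of size $O(u)$ and needs $2^u$ leaves in a decision tree. The hidden weighted bit function outputs $x_w$, where $w=x_1+\dots+x_u$ and $x_0=0$. A counter and a multiplexer compute it with $O(u)$ gates. Bryant [5] proved that its ordered binary decision diagrams have size $2^{\Omega(u)}$ under every variable order. ■

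These bounds need no complexity assumption. The ancestor bound would have given policies of constant size for the same problems.

### 6.3. Existence of Equilibria

Finally, we consider the assumption on which the cyclic algorithm of [9] rests, namely that an equilibrium exists.

**Proposition 6** *For every fixed rational $\gamma\in(0,1)$, deciding whether a graphical multi-agent MDP has a deterministic stationary equilibrium is NEXP-complete. Even for the fixed pair with isolated bystanders, it is NEXP-hard to distinguish problems that have such an equilibrium from problems that have no deterministic stationary $\varepsilon$-equilibrium.*

**Proof:** For membership, guess the policy tables, solve the linear equations for the payoffs, and check all one-step deviations. This takes exponential time on any dependency graph.

For hardness, we use the NEXP-complete oracle satisfiability problem [3]. Its input is a Boolean formula $\Psi$. The question is whether some function $O:\{0,1\}^u\to\{0,1\}$ satisfies
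$$\Psi\big(w,b_1,b_2,b_3,O(b_1),O(b_2),O(b_3)\big)=1$$
for all bit vectors $w$ of a given length and all $b_1,b_2,b_3\in\{0,1\}^u$.

Put the bits of $b_j$ in $X_j$ and those of $w$ in $X_0$. Build a circuit for
$$\Psi(w,b_1,b_2,b_3,y_1,y_2,y_3)\wedge(b_1=b_2\Rightarrow y_1=y_2)\wedge(b_1=b_3\Rightarrow y_1=y_3).$$
Functions $y_j=F_j(b_j)$ make this circuit identically true exactly when they all equal one valid oracle $O$.

Add a variable to $X_0$ for each gate. Let $\varphi$ say that some gate variable disagrees with its inputs, or that the output variable is $1$. This DNF formula holds for all values of the gate variables exactly when the circuit outputs $1$. Since the $F_j$ do not depend on $X_0$, the specification has a solution exactly when $O$ exists.

By Proposition 3, the resulting problem has an equilibrium if $O$ exists, and has no $\varepsilon$-equilibrium otherwise. ■

By the time hierarchy theorem, this problem has no polynomial-time algorithm. The reduction also extends the size bound to general circuits, under a complexity assumption. Suppose that every solvable problem of this form had an $\varepsilon$-equilibrium with polynomial-size circuits. Then one could guess circuits for the $F_j$ and check them on all $x$, which would give $\mathrm{NEXP}=\Sigma_2^p$.

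## 7. Conclusions

We have examined how far the ancestor bound for self-interested agents extends. It holds on acyclic graphs. For an agent on a cycle of transition dependencies, no smaller set than that of all agents can replace it. One fixed two-agent cycle, with isolated bystanders of polynomial size, already forces policies that observe every bystander and need exponentially large decision diagrams. It also makes the existence problem as hard as on an arbitrary graph. These conclusions survive a constant approximation error and small changes in the pair's rewards.

The restriction to deterministic policies is essential. Every finite discounted stochastic game has a randomized stationary equilibrium [10]. Such an equilibrium of the fixed pair remains one when bystanders are added and ignored. On our problems, randomization therefore replaces an exponentially large policy by one of constant size. It remains open how small the fixed pair can be made, and how large the error can be relative to its rewards.

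## References

[1] D. Abreu, D. Pearce, and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5):1041–1063, 1990.

[2] E. Allender, S. Arora, M. Kearns, C. Moore, and A. Russell. A note on the representational incompatibility of function approximation and factored dynamics. In *NIPS-02*, 2002.

[3] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[4] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 27(4):819–840, 2002.

[5] R. E. Bryant. On the complexity of VLSI implementations and graph representations of Boolean functions with application to integer multiplication. *IEEE Transactions on Computers*, 40(2):205–213, 1991.

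[6] D. Cass and K. Shell. Do sunspots matter? *Journal of Political Economy*, 91(2):193–227, 1983.

[7] B. ten Cate and V. Dalmau. The product homomorphism problem and applications. In *ICDT-15*, 2015.

[8] C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *COLT-23*, 2023. arXiv:2204.03991.

[9] D. Dolgov and E. Durfee. Graphical models in local, asymmetric multi-agent Markov decision processes. In *AAMAS-04*, pages 956–963, 2004.

[10] A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University, Series A-I*, 28:89–93, 1964.

[11] P. Liberatore. On polynomial sized MDP succinct policies. *Journal of Artificial Intelligence Research*, 21:551–577, 2004.

[12] A. S. Nowak and T. E. S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research*, 17(3):519–526, 1992.

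[13] G. L. Peterson and J. H. Reif. Multiple-person alternation. In *FOCS-79*, pages 348–363, 1979.

[14] M. L. Puterman. *Markov Decision Processes*. John Wiley & Sons, New York, 1994.

[15] R. Willard. Testing expressibility is hard. In *CP-10*, 2010.

[16] M. Zinkevich, A. Greenwald, and M. L. Littman. Cyclic equilibria in Markov games. In *NIPS-05*, 2005.
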